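# PAC-Bayes Analysis for Off-Policy Evaluation with Only Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation estimates the value of a policy from transitions that the policy did not generate. We study it when the only modeling assumption is that a class $\mathcal F$ contains the value function and the data have pushforward coverage $C$. The standard tournament method for this setting converges at rate $n^{-1/4}$. We show that the minimax sample complexity for the normalized value is

$$\Theta\left(\frac{C}{1-\gamma}\left(\frac{\log(1/\delta)}{\varepsilon^2}+\frac{\log|\mathcal F|}{\varepsilon}\right)\right),$$

with no hidden logarithmic factors. The size of the class therefore does not enter the leading term, although neither Bellman completeness nor a model of density ratios is assumed. The upper bound follows from an optimizable PAC-Bayes bound for a binned calibration error of the Bellman residual. The same bound gives the optimal rate $n^{-1/\max\{2,p\}}$ for classes with metric entropy $\eta^{-p}$, $p\neq2$.

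## 1 Introduction

A policy often has to be assessed from logged data before it can be deployed. This task is *off-policy evaluation* (OPE). In a large state space it requires a function class $\mathcal F$, and the most basic assumption on that class is *realizability*: it contains the value function of the policy. Most guarantees also require that $\mathcal F$ be closed under the Bellman operator, or that a second class contain a density ratio.

Realizability and ordinary concentrability do not suffice for sample-efficient learning (Foster et al., 2022; Jia et al., 2024). Xie and Jiang (2021) showed that realizability does suffice under the stronger *pushforward* coverage condition. Their algorithm, BVFT, compares candidates in pairs and converges at rate $n^{-1/4}$. Liu et al. (2025) obtained the rate $\sqrt{\log|\mathcal F|/n}$ under a different condition. To our knowledge, the optimal rate for OPE under realizability and pushforward coverage has remained open.

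We approach this question through the analysis of calibration error by Fujisawa and Futami (2025). They bound the exponential moment of a $B$-bin error by summing over $2^B$ binary patterns and then change measure. The Kullback–Leibler (KL) divergence and $B\log2$ enter additively, and the bound can be minimized over posteriors. They also show that binning $K$ scores jointly gives the rate $n^{-1/(K+2)}$, which favors binning a single score. BVFT bins the Bellman residual by two candidates at once, and its rate is the case $K=2$.

Carrying this approach over to OPE raises two difficulties. (i) If each pair of candidates has its own bins, the true value function must pass $|\mathcal F|$ noisy tests, which puts $\log|\mathcal F|$ in the leading term. A common partition built from all candidates is instead exponentially large. (ii) The next state is part of the noise, so weights fitted to balance the observed transitions are correlated with that noise.

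We resolve both difficulties with one bin that all candidates share. The bin is filled sequentially, using a scalar score averaged over a Gibbs posterior. A convexity inequality for this score lets us change measure at constant temperature, so the KL term is divided by $n$ rather than $\sqrt n$. Our main contribution is the resulting PAC-Bayes bound, together with matching lower bounds. Section 3 states these results, Section 4 constructs the estimator, and Section 5 discusses related work.

## 2 Preliminaries

We describe the problem in Section 2.1 and the residuals to be binned in Section 2.2.

### 2.1 Notations and Problem Setting

Consider a Markov decision process with a countable set $\mathcal X$ of state–action pairs, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. Put $\alpha=1-\gamma$. A known target policy induces an unknown kernel $P(x'\mid x)$ on $\mathcal X$ and a known initial distribution $\nu$. The normalized value function and the policy value are

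$$Q(x)=\alpha\,\mathbb E\Big[\sum_{i\ge0}\gamma^ir_i\,\Big|\,x_0=x\Big]\in[0,1],\qquad J=\mathbb E_\nu Q .$$

We observe $n$ i.i.d. transitions $(x,r,x')$ with $x\sim\mu$, where $\mu$ is unknown. The action in $x'$ is drawn by the learner from the target policy.

**Assumption 1 (Pushforward coverage).** For a known integer $C\ge1$ and all $x,x'\in\mathcal X$, we have $P(x'\mid x)\le C\mu(x')$ and $\nu(x')\le C\mu(x')$.

This is implied by Assumption 1 of Xie and Jiang (2021), with their constant rounded up. For bounded $h:\mathcal X\to\mathbb R$, define

$$U(h)=\sup\{\mathbb E_\omega h:\ \omega\text{ a probability distribution},\ \omega\le C\mu\},\qquad \|h\|=U(h^2)^{1/2}.$$

Then $\|h\|\le\min\{\|h\|_\infty,\sqrt C\|h\|_{L^2(\mu)}\}$, and Assumption 1 gives

$$\mathbb E[h(x')\mid x]\le U(h),\qquad \mathbb E_\nu h\le U(h).\tag{1}$$

Priors $\pi$ and posteriors $\rho$ are distributions on $[0,1]^{\mathcal X}$. We write $f_\rho=\mathbb E_{f\sim\rho}f$ and $J(\rho)=\mathbb E_\nu f_\rho$. The letter $c$ denotes a universal constant.

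### 2.2 Bellman Residuals and Binned Calibration Error

For each transition, the learner flips an independent coin. With probability $\gamma$ it sets $y=x'$ and $T=0$. With probability $\alpha$ it sets $y=r$ and $T=1$, and we call $y$ *terminal*. We extend every $f\in[0,1]^{\mathcal X}$ to terminal values by $f(y)=y$. The residual of $f$ on $z=(x,y)$ is

$$e_f(z)=f(y)-f(x).$$

The Bellman equation states that $\mathbb E[e_Q\mid x]=0$. Thus $Q(x)$ is a calibrated prediction of $Q(y)$. For a bin $I$ of transitions, $|\sum_{z\in I}e_f(z)|$ is the unnormalized calibration error of $f$ on that bin.

## 3 Analysis of the Evaluation Error

### 3.1 A PAC-Bayes Bound with a Second-Order KL Term

Let $\hat J$ be the output of Algorithm 1 in Section 4.2, and let $\Lambda=\log(12/\delta)$.

**Theorem 1.** *Under Assumption 1, let $\pi$ and $\rho$ be any distributions that do not depend on the data, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the estimator with prior $\pi$ satisfies*

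$$|\hat J-J|\le c\left(\sqrt{\frac{C\Lambda}{\alpha n}}+\frac{C\,\mathrm{KL}(\rho\|\pi)}{\alpha n}+\frac{\|f_\rho-Q\|}{\alpha}+\frac{\mathbb E_{f\sim\rho}\|f-Q\|^2}{\alpha^2}\right).$$

The proof is in Appendix B.1. The estimator does not know $\rho$, which may be chosen in terms of $Q$. The first term is independent of the model, and complexity is charged only at rate $1/n$. The mean of $\rho$ must be close to $Q$, but its spread enters quadratically.

### 3.2 Optimal Sample Complexity for Finite Classes

Taking $\pi$ uniform on $\mathcal F$ and $\rho$ the point mass at $Q$ gives the following.

**Corollary 1.** *Under Assumption 1, if $Q\in\mathcal F\subset[0,1]^{\mathcal X}$ and $|\mathcal F|\le N$, then with probability at least $1-\delta$,*

$$|\hat J-J|\le c\left(\sqrt{\frac{C\Lambda}{\alpha n}}+\frac{C\log N}{\alpha n}\right).$$

Both terms are necessary.

**Theorem 2.** *Let $C\ge4$, $\gamma\ge1/2$, $N\ge2$, $\varepsilon\le1/25$ and $\delta\le1/4$. Suppose that an estimator has error at most $\varepsilon$ with probability at least $1-\delta$ whenever Assumption 1 holds, $Q\in\mathcal F$ and $|\mathcal F|\le N$. Then, even if it knows $\mu$,*

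$$\text{(a)}\quad n\ge\frac{C\log(1/\delta)}{2500\,\alpha\varepsilon^2},\qquad\qquad\text{(b)}\quad n\ge\frac{C\log N}{75\,\alpha\varepsilon}.$$

*(c) If it must instead return a function $\hat f$ with $\mathbb E_\nu|\hat f-Q|\le\varepsilon$, then $n\ge C\log N/(81\varepsilon^2)$.*

The proof is in Appendix B.2. In this parameter range, Corollary 1 and parts (a) and (b) show that the minimax sample complexity is

$$\Theta\left(\frac{C}{1-\gamma}\left(\frac{\log(1/\delta)}{\varepsilon^2}+\frac{\log N}{\varepsilon}\right)\right).\tag{2}$$

For the unnormalized return, with $H=1/(1-\gamma)$, this is $\Theta(CH^3\varepsilon^{-2}\log(1/\delta)+CH^2\varepsilon^{-1}\log N)$.

**Comparison with existing work:** The bounds for the evaluation versions of BVFT scale as $\varepsilon^{-4}$ (Zhang and Jiang, 2021; Jia et al., 2024). The general lower bound of Jia et al. (2024), stated for finite horizons and two candidates, scales as $\varepsilon^{-1}$. The bound of Liu et al. (2025) scales as $\varepsilon^{-2}\log(N/\delta)$ and depends on the smallest singular values of certain moment matrices.

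Part (c) shows that no sharper analysis of value-function selection can give Eq. (2) in general. Any argument that passes through $|\mathbb E_\nu\hat f-J|\le\mathbb E_\nu|\hat f-Q|$ must pay $\varepsilon^{-2}\log N$.

### 3.3 Analysis for Nonparametric Classes

The quadratic term in Theorem 1 allows a prior to combine several resolutions.

**Theorem 3.** *Suppose that Assumption 1 holds and $Q\in\mathcal F\subset[0,1]^{\mathcal X}$. Suppose that for some $A,p>0$ and every $\eta\in(0,1]$, $\mathcal F$ has a sup-norm $\eta$-cover of log-cardinality at most $A\eta^{-p}$. There is a prior, depending only on $\mathcal F$, $p$ and $n$, for which Algorithm 1, run on rescaled rewards, satisfies with probability at least $1-\delta$*

$$|\hat J-J|\le c\sqrt{\frac{C\Lambda}{\alpha n}}+c_{A,p,C,\gamma}\cdot\begin{cases}n^{-2/(2+p)},&p<2,\\ n^{-1/2}\log(2n),&p=2,\\ n^{-1/p},&p>2.\end{cases}$$

*Conversely, for $C\ge4$, $\gamma\ge1/2$ and every $n$, there is such a class with $A=1$ on which every estimator has error exceeding $(2n)^{-1/p}/25$ with probability greater than $1/4$, for some instance.*

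The proof is in Appendix B.3. For $p<2$, realizability alone gives the parametric rate, and the class affects only an $o(n^{-1/2})$ remainder.

## 4 PAC-Bayes Bounds under Adaptive Binning

We now construct the shared bin and the bound that the estimator minimizes. Set

$$B=\lfloor n/(25C)\rfloor,\qquad\lambda=1/500,\qquad\kappa=\sqrt{\Lambda/(\alpha B)},\qquad\psi(a)=a-a^2 .$$

We assume that $\alpha B\ge50\Lambda$, so $\kappa\le1$. Otherwise $\sqrt{C\Lambda/(\alpha n)}\ge1/36$, and returning $\hat J=1/2$ satisfies Theorem 1.

### 4.1 A Bin Shared by All Candidates

For a pair $\theta=(f,g)$, define on $\mathcal X$

$$\phi_\theta=f-g+\frac{(f-g)^2}{2-g^2}+\kappa g^2 ,$$

and put $\phi_\theta(y)=\kappa(1+y^2)$ for terminal $y$. The linear part measures the disagreement of the pair. The convex parts will pay for the variance of the residuals. Let

$$\ell_\theta(z)=\phi_\theta(y)-\phi_\theta(x),\qquad\Delta_\theta=\mathbb E_\nu(f-g),\qquad m_\theta=\alpha\big(\Delta_\theta+\tfrac12\Delta_\theta^2-2\kappa\big).$$

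Given the current bin $I$, define a posterior over pairs and a scalar score by

$$\sigma(d\theta)\propto\exp\Big(\sum_{z\in I}\psi\big(\lambda(\ell_\theta(z)+m_\theta)\big)\Big)(\pi\otimes\pi)(d\theta),\qquad S=\mathbb E_{\theta\sim\sigma}\phi_\theta.\tag{3}$$

To break ties, each transition carries an independent $\xi\sim\mathrm{Unif}[0,1]$. Its *key* under $S$ is $(S(x),\xi)$, and keys are ordered lexicographically. The bin collects transitions with high keys. A transition is admitted before its $y$ is examined, so the residuals of $Q$ in the bin remain martingale differences.

### 4.2 Proposed Estimator Based on the PAC-Bayes Bound

For $\theta=(f,g)$, define

$$t=\frac{f-g}{2-g^2},\qquad u_{f,g}=-2t,\qquad v_{f,g}=2t-2g(t^2+\kappa).$$

For the final bin $I$ and a weight $w:\mathcal X\to\mathbb R$, let

$$W(w,f)=\sum_{z\in I}\big[w(x)e_f(z)-w(x)^2(e_f(z)^2+T)\big],$$

$$K(f)=\log\mathbb E_{g\sim\pi}\big[e^{W(\lambda u_{f,g},f)}+e^{W(\lambda v_{g,f},f)}\big].$$

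Our objective is the following convex function of $\rho$:

$$\Phi(\rho)=\lambda\Big|\sum_{z\in I}e_{f_\rho}(z)\Big|+\mathbb E_{f\sim\rho}\Big[K(f)-\lambda^2\kappa\sum_{z\in I}e_f(z)^2\Big]+2\,\mathrm{KL}(\rho\|\pi).\tag{4}$$

The first term is the binned calibration error of the posterior mean. The term $K(f)$ is a soft maximum of pairwise tests of $f$.

**Algorithm 1: PAC-Bayes evaluation with a shared bin**

1. **Input:** the data, $\pi$, $\nu$, $\gamma$, $C$ and $\delta$.
2. Split the data into a holdout of size $24CB$ and $B$ blocks of size $C$. Set $I=\emptyset$.
3. For $b=1,\dots,B$:
   - Compute $\sigma_b$ and $S_b$ from Eq. (3).
   - Let the *threshold* be the $12B$-th largest holdout key under $S_b$.
   - Let the *winner* be the transition in block $b$ with the largest key.
   - Add the winner to $I$ if its key exceeds the threshold.
4. Choose $\hat\rho$ with $\Phi(\hat\rho)\le\inf_\rho\Phi(\rho)+1$.
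5. **Return** $\hat J=J(\hat\rho)$.

The next theorem justifies the objective and does not use realizability.

**Theorem 4.** *Under Assumption 1, with probability at least $1-\delta/2$, we have $|I|\ge B/10$ and, simultaneously for all posteriors $\rho$ and $\rho'$,*

$$|J(\rho)-J(\rho')|\le3\kappa+\frac{\Phi(\rho)+\Phi(\rho')+\Lambda}{\lambda\alpha|I|}.$$

The proof is in Appendix A. Any two posteriors with small objectives thus report nearly the same value, and it remains to exhibit one such posterior near $Q$. Because the bin is shared, the first term of Eq. (4) has to concentrate for only one function. This is why the leading term of Theorem 1 contains no KL divergence.

## 5 Related Work

The idea of building Bellman tests from pairs of candidates is due to Xie and Jiang (2021). Jia et al. (2024) showed that OPE under realizability is governed by an aggregated concentrability coefficient. Their condition is weaker than Assumption 1, and our upper bound does not cover it. Van der Laan, Syrgkanis and Kallus (2026) also study tournaments for model selection in OPE. We have not compared their bounds with ours, but Theorem 2(c) limits every guarantee derived from the $L^1(\nu)$ accuracy of a selected function. Van der Laan and Kallus (2025) introduced Bellman calibration as a criterion for value predictors.

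Second-order dependence on model complexity is known for doubly robust and minimax estimators, which use a model of the density ratio or completeness conditions (Kallus and Uehara, 2022; Uehara et al., 2021). The closest result without such a model is that of Hirshberg and Wager (2021) for one-step problems. Their balancing weights depend only on the covariates. In our setting the balancing equations involve the next states, so that argument does not apply directly.

From Fujisawa and Futami (2025) we take the overall method: bin one score, enumerate binary patterns, change measure, and minimize the resulting bound. Our $2^B$ patterns record admissions to the bin, which is also the description-length argument for reusing a holdout (Dwork et al., 2015). The second-order exponential weights in Eq. (3) follow Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015). The term $\kappa g^2$ plays the role of the total-variance argument of Azar et al. (2013). Posteriors built from pairwise tests appear in Baraud and Birgé (2020).

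## 6 Conclusion and Limitations

We determined the minimax sample complexity of OPE under realizability and pushforward coverage, up to a universal constant. The size of the class costs $\varepsilon^{-1}\log|\mathcal F|$ samples for the policy value, whereas it costs at least $\varepsilon^{-2}\log|\mathcal F|$ for the value function.

The analysis assumes i.i.d. transitions and a known coverage bound. The algorithm integrates over pairs of candidates, so its running time is polynomial in $|\mathcal F|$ rather than in $\log|\mathcal F|$. The constants are large, and we report no experiments. Theorem 3 leaves a logarithmic gap at $p=2$. Whether Eq. (2) extends to aggregated concentrability remains open.

## Appendix A: Proofs for Section 4

We repeatedly use the elementary inequality

$$e^{\psi(a)}\le1+a\qquad(a\ge-1/2)\tag{5}$$

and the Donsker–Varadhan inequality $\mathbb E_\rho h\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^h$ for bounded $h$.

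Let $\mathcal G_b$ be generated by the holdout and the first $b$ blocks. Selection in round $b$ examines only the pairs $(x,\xi)$ of block $b$. Given $\mathcal G_{b-1}$ and these pairs, the winner's $y$ therefore has its original conditional law given $x$. A union bound over the $C$ positions shows that, given $\mathcal G_{b-1}$, the law of the winner's $x$ is at most $C\mu$.

### A.1 Properties of the Bin

Let $\zeta_b$ be the probability that a fresh key under $S_b$ exceeds the threshold of round $b$. It is $\mathcal G_{b-1}$-measurable. Call round $b$ *valid* if $1/(4C)\le\zeta_b\le1/C$.

**Lemma 1.** *(i) With probability at least $1-\delta/4$, all rounds are valid and $|I|\ge B/10$. (ii) In a valid round, the winner satisfies $\mathbb E[S_b(x)\mid\mathcal G_{b-1},\text{admitted}]\ge U(S_b)$.*

*Proof.* For a fixed score $S$, define the rank of a key as the probability that a fresh key exceeds it. Keys have no atoms, so the rank $R$ of a fresh key is uniform on $[0,1]$. Almost surely $S(x)=\Gamma(R)$, where $\Gamma$ is the nonincreasing quantile function of $S$ under $\mu$.

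(i) For a fixed $S$, the quantity $\zeta$ is the $12B$-th smallest of $24CB$ independent uniform variables. The expected numbers of these variables below $1/C$ and below $1/(4C)$ are $24B$ and $6B$. The multiplicative Chernoff bounds give

$$\Pr(\zeta>1/C)\le e^{-3B},\qquad\Pr(\zeta<1/(4C))\le e^{-2B}.$$

Now condition on all blocks. The winner of a block is determined by the current score. By induction, $S_b$ is determined by the $b-1$ earlier admission decisions. All scores therefore belong to a set of fewer than $2^B$ functions that does not depend on the holdout. Some round is invalid with probability at most $2^B\cdot2e^{-2B}\le2e^{-B}$.

A valid round admits its winner with conditional probability $1-(1-\zeta_b)^C\ge1-e^{-1/4}>1/5$. By the Azuma–Hoeffding inequality, at least $B/10$ rounds admit their winner or are invalid, except with probability $e^{-B/50}$. The total failure probability is at most $3e^{-B/50}\le\delta/4$, since $B\ge50\Lambda$.

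(ii) For every probability distribution $\omega\le C\mu$ and every real $\tau$, we have $\mathbb E_\omega S\le\tau+C\,\mathbb E_\mu(S-\tau)_+$. Taking $\tau=\Gamma(1/C)$ gives

$$U(S)\le C\int_0^{1/C}\Gamma(R)\,dR.$$

The winner's rank has density $C(1-R)^{C-1}$. Up to a null event, the winner is admitted exactly when $R<\zeta_b$, and $\zeta_b\le1/C$. Given admission, $R$ thus has a nonincreasing density on $[0,1/C]$. It is stochastically smaller than a uniform variable on that interval, and the claim follows because $\Gamma$ is nonincreasing. ∎

### A.2 A Pathwise Inequality

**Lemma 2.** *For every $\theta=(f,g)$ and every $z$, with $u=u_{f,g}(x)$ and $v=v_{f,g}(x)$,*

$$\begin{aligned}\lambda\alpha(\Delta_\theta-3\kappa)\le{}&\psi\big(\lambda(\ell_\theta+m_\theta)\big)+\big[-\lambda e_f-\lambda^2\kappa e_f^2\big]+\big[\lambda e_g-\lambda^2\kappa e_g^2\big]\\&+\big[\lambda ue_f-\lambda^2u^2(e_f^2+T)\big]+\big[\lambda ve_g-\lambda^2v^2(e_g^2+T)\big].\end{aligned}$$

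*Proof.* Let $D=2-g^2\in[1,2]$, so that $f-g=tD$ and $|t|\le1$. Unprimed quantities are evaluated at $x$ and primed ones at $y$. Put $d=e_f-e_g=t'D'-tD$. Direct expansion gives

$$t'^2D'-t^2D=2td-t^2(D'-D)+D'(t'-t)^2,\qquad D'-D=-2ge_g-e_g^2 .$$

Since $\ell_\theta=d+(t'^2D'-t^2D)+\kappa(g'^2-g^2)+\kappa T$, it follows that

$$\ell_\theta=e_f-e_g-ue_f-ve_g+G,\tag{6}$$

where

$$G_0=t^2e_g^2+D'(t'-t)^2,\qquad G=G_0+\kappa(e_g^2+T).$$

We show that $G$ dominates all the quadratic terms. If $T=1$, then $t'=0$. Hence $t^2(e_g^2+T)\le G_0$ in all cases. Moreover, $d=D'(t'-t)+t(D'-D)$ and $|D'-D|\le2|e_g|$, so the Cauchy–Schwarz inequality gives $d^2\le6G_0$. Using $e_f^2\le2e_g^2+2d^2$ and $|v|\le4|t|+2\kappa$, we obtain

$$\begin{aligned}u^2(e_f^2+T)&\le8t^2(e_g^2+T)+8d^2\le56G,\\ v^2(e_g^2+T)&\le(32t^2+8\kappa)(e_g^2+T)\le32G,\\ \kappa(e_f^2+e_g^2)&\le3\kappa e_g^2+2d^2\le12G.\end{aligned}$$

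The identity $t'^2D'-t^2D=(t+t')d-tt'(D'-D)$ gives

$$|\ell_\theta|\le3|d|+2|te_g|+2\kappa|e_g|+\kappa T\le(3\sqrt6+5)\sqrt G,$$

so $\ell_\theta^2\le160G$. Because $320+56+32+12\le1/\lambda$,

$$G\ge\lambda\big[2\ell_\theta^2+u^2(e_f^2+T)+v^2(e_g^2+T)+\kappa(e_f^2+e_g^2)\big].\tag{7}$$

Finally, $|\Delta_\theta|\le1$ implies $m_\theta^2\le\alpha(\tfrac92\Delta_\theta^2+8\kappa)$, and hence $m_\theta-2\lambda m_\theta^2\ge\alpha(\Delta_\theta-3\kappa)$. Therefore

$$\lambda^{-1}\psi\big(\lambda(\ell_\theta+m_\theta)\big)\ge\ell_\theta-2\lambda\ell_\theta^2+\alpha(\Delta_\theta-3\kappa).$$

Substitute Eq. (6) for the linear term, apply Eq. (7), and multiply by $\lambda$. ∎

### A.3 Proof of Theorem 4

Let $I_b$ be the bin after round $b$, and put

$$Z_b=\mathbb E_{\theta\sim\pi\otimes\pi}\exp\Big(\sum_{z\in I_b}\psi\big(\lambda(\ell_\theta(z)+m_\theta)\big)\Big),\qquad Z_0=1.$$

Since $\phi_\theta\in[-1/2,3]$ and $|m_\theta|\le3$, Eq. (5) applies. If round $b$ admits nothing, then $Z_b=Z_{b-1}$. If it admits $z=(x,y)$, then

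$$Z_b/Z_{b-1}\le1+\lambda\big(S_b(y)-S_b(x)+\mathbb E_{\sigma_b}m_\theta\big).$$

At terminal values $S_b\le2\kappa$, so Eq. (1) gives

$$\mathbb E[S_b(y)\mid\mathcal G_{b-1},x,\text{admitted}]\le\gamma U(S_b)+2\alpha\kappa.$$

Jensen's inequality gives $\mathbb E_\nu\phi_\theta\ge\Delta_\theta+\Delta_\theta^2/2$. By Eq. (1) again,

$$\mathbb E_{\sigma_b}m_\theta\le\alpha U(S_b)-2\alpha\kappa.$$

These two bounds sum to $U(S_b)$. Lemma 1(ii) then shows that $\mathbb E[Z_b\mid\mathcal G_{b-1}]\le Z_{b-1}$ in every valid round.

Validity is predictable, so $Z_b$, stopped just before the first invalid round, is a nonnegative supermartingale. By Markov's inequality and Lemma 1(i), with probability at least $1-\delta/2$ we have both $|I|\ge B/10$ and $\log Z_B\le\log(4/\delta)\le\Lambda$.

On this event, sum Lemma 2 over $z\in I$ and average over $(f,g)\sim\rho\otimes\rho'$. Three applications of the Donsker–Varadhan inequality give

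$$\begin{aligned}\mathbb E_{\rho\otimes\rho'}\sum_{z\in I}\psi\big(\lambda(\ell_\theta+m_\theta)\big)&\le\mathrm{KL}(\rho\|\pi)+\mathrm{KL}(\rho'\|\pi)+\Lambda,\\ \mathbb E_{\rho\otimes\rho'}W(\lambda u_{f,g},f)&\le\mathbb E_\rho K+\mathrm{KL}(\rho'\|\pi),\\ \mathbb E_{\rho\otimes\rho'}W(\lambda v_{f,g},g)&\le\mathbb E_{\rho'}K+\mathrm{KL}(\rho\|\pi).\end{aligned}$$

Since $\mathbb E_\rho e_f=e_{f_\rho}$, the remaining terms are bounded by their counterparts in Eq. (4). Thus

$$\lambda\alpha|I|\big(J(\rho)-J(\rho')-3\kappa\big)\le\Phi(\rho)+\Phi(\rho')+\Lambda .$$

Exchanging $\rho$ and $\rho'$ completes the proof. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 1

Let $L(f)=\lambda|\sum_{z\in I}e_f|-\lambda^2\kappa\sum_{z\in I}e_f^2$.

**Lemma 3.** *For every fixed $f\in[0,1]^{\mathcal X}$,*

$$\mathbb E\,e^{\kappa L(f)}\le2e^{2\lambda\kappa B\|f-Q\|},\qquad\mathbb E\,e^{K(f)}\le2e^{4B\|f-Q\|^2/\alpha}.$$

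*Proof.* By the Bellman equation,

$$\bar e(x):=\mathbb E[e_f\mid x]=\gamma\,\mathbb E[(f-Q)(x')\mid x]-(f-Q)(x).$$

Eq. (1) gives $|\bar e(x)|\le\|f-Q\|+|f-Q|(x)$. The winner's $x$ has law at most $C\mu$, so it satisfies $\mathbb E[\bar e(x)^2\mid\mathcal G_{b-1}]\le4\|f-Q\|^2$.

For the first claim, write $\kappa L(f)=\max_\pm\sum_{z\in I}\psi(\pm\lambda\kappa e_f)$. Fix a sign. By Eq. (5), each round multiplies the exponential moment by at most $1+2\lambda\kappa\|f-Q\|$. Multiply over the $B$ rounds and sum over the two signs.

For the second claim, fix a weight with $|w|\le1/2$. Then $1+we_f\ge1/2$ and $1-e^{-w^2}\ge w^2/2$, so

$$e^{\psi(we_f)-w^2T}\le(1+we_f)e^{-w^2T}\le1+we_f-\tfrac14w^2T.$$

Given $x$, the right-hand side has mean $1+w\bar e-\alpha w^2/4\le1+\bar e^2/\alpha$. Multiplying over the rounds gives $\mathbb E\,e^{W(w,f)}\le e^{4B\|f-Q\|^2/\alpha}$. Apply this to $\lambda u_{f,g}$ and $\lambda v_{g,f}$, both bounded by $6\lambda$, and average over $g\sim\pi$. ∎

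Fix $\rho$. Lemma 3, with Markov's and Jensen's inequalities, shows that each of the following holds with probability at least $1-\delta/4$:

$$L(f_\rho)\le\frac\Lambda\kappa+2\lambda B\|f_\rho-Q\|,\qquad\mathbb E_\rho K\le\Lambda+\frac{4B}{\alpha}\mathbb E_\rho\|f-Q\|^2 .$$

Since $\mathbb E_\rho e_f^2\ge e_{f_\rho}^2$, we have $\Phi(\rho)\le L(f_\rho)+\mathbb E_\rho K+2\,\mathrm{KL}(\rho\|\pi)$. Apply Theorem 4 to $\hat\rho$ and $\rho$, and use $\Phi(\hat\rho)\le\Phi(\rho)+1$ and $\kappa\le1\le\Lambda$. With probability at least $1-\delta$,

$$|\hat J-J(\rho)|\le3\kappa+\frac{10}{\lambda\alpha B}\Big(\frac{6\Lambda}{\kappa}+4\,\mathrm{KL}(\rho\|\pi)+4\lambda B\|f_\rho-Q\|+\frac{8B}{\alpha}\mathbb E_\rho\|f-Q\|^2\Big).$$

By Eq. (1), $|J(\rho)-J|\le\|f_\rho-Q\|$. Substituting $\kappa=\sqrt{\Lambda/(\alpha B)}$ and $B\ge n/(50C)$ proves the theorem. ∎

### B.2 Proof of Theorem 2

**The instances.** There is one action. The states are a hub $o$, the points $w$ of $\Omega=\{\pm1\}^M$, and two absorbing states $\oplus$ and $\ominus$. The reward is $1$ at $\oplus$, $0$ at $\ominus$, and $1/2$ elsewhere. Write $\langle\cdot\rangle$ for the uniform average on $\Omega$. Fix $q\in(0,1/2]$ and functions $a,b:\Omega\to[-1,1]$ with $\langle b\rangle=0$.

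- From $o$, the chain moves to $w$ with probability $q2^{-M}(1+b(w))$ and otherwise stays.
- From $w$, it moves to $\oplus$ with probability $(1+a(w))/2$ and otherwise to $\ominus$.

Let $\mu(o)=\mu(\oplus)=1/C$ and $\mu(w)=2q2^{-M}/C$. Put the remaining mass, which is at least $1-3/C\ge1/C$, on $\ominus$. With $\nu$ the point mass at $o$, Assumption 1 holds. The Bellman equation gives

$$Q(w)=\frac12+\frac{\gamma a(w)}2,\qquad J=Q(o)=\frac12+\frac{\gamma^2q\,\langle(1+b)a\rangle}{2(\alpha+\gamma q)}.$$

If $q\le\alpha$ and $\langle(1+b)a\rangle\ge0$, then $\gamma\ge1/2$ implies

$$J-\frac12\ge\frac{q}{12\alpha}\langle(1+b)a\rangle.\tag{8}$$

The *null* instance has $a=b=0$ and $J=1/2$. We compare it with $M$ alternatives $(a_i,b_i)$ having the same $q$, and let $\mathcal F$ consist of the $M+1$ value functions.

**A testing inequality.** Let $\mathcal L_i$ be the likelihood ratio of one transition under alternative $i$ against the null. It equals $1+b_i(w)$ on $o\to w$, equals $1\pm a_i(w)$ on $w\to\oplus$ and $w\to\ominus$ respectively, and equals $1$ otherwise. Hence

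$$\mathbb E_0[\mathcal L_i\mathcal L_j]=1+\frac qC\big(\langle b_ib_j\rangle+2\langle a_ia_j\rangle\big).$$

In each case below, this equals $1+\chi\mathbf 1\{i=j\}$ for some $\chi$. For $n$ transitions, the likelihood ratio of the uniform mixture of alternatives then has second moment at most $1+(e^{n\chi}-1)/M$.

Suppose that a test of the null errs with probability at most $\delta$ on every instance. The Cauchy–Schwarz inequality on its rejection event gives

$$\frac{(1-\delta)^2}{\delta}\le1+\frac{e^{n\chi}-1}{M}.$$

For $\delta\le1/4$, the left-hand side is at least $\max\{2,\delta^{-1/2}\}$. Therefore

$$n\chi\ge\max\Big\{\log(M+1),\ \tfrac12\log(1/\delta)\Big\}.\tag{9}$$

An $\varepsilon$-accurate estimator yields such a test whenever every alternative's target is more than $2\varepsilon$ from the null's.

**(a)** Take $M=1$, $q=\alpha$, $b_1=0$ and $a_1=25\varepsilon$. By Eq. (8), the separation exceeds $2\varepsilon$. Here $\chi=1250\alpha\varepsilon^2/C$.

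**(b)** Take $M=N-1$, $q=25\alpha\varepsilon$ and $a_i(w)=b_i(w)=w_i$. Then $\langle(1+b_i)a_i\rangle=1$, so the separation again exceeds $2\varepsilon$. Here $\chi=75\alpha\varepsilon/C$.

**(c)** Take $M=N-1$, $q=1/2$, $b_i=0$ and $a_i(w)=9\varepsilon w_i$. Replace $\nu$ by the uniform distribution on $\Omega$, which still satisfies Assumption 1. Each alternative value function is at $L^1(\nu)$ distance $9\gamma\varepsilon/2>2\varepsilon$ from the null one. Here $\chi=81\varepsilon^2/C$.

In each case, Eq. (9) gives the claim. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Replace $r$ by $(1+r)/3$ and each $f$ by $(1+f)/3$. This puts all functions in $[1/3,2/3]^{\mathcal X}$ and costs a factor of $3$ in the error.

Let $\tau=n^{-1/(2+p)}$. We may assume that $\tau\le1/9$, since smaller $n$ are absorbed in the constant. Let $k$ be the largest integer with $9\tau2^{kp/2}\le1$. For $0\le j\le k$, let $\mathcal F_j\subset[1/3,2/3]^{\mathcal X}$ be a smallest cover of radius $\eta_j=\tau2^{-j}$. Set $\omega_j=2^{-j(1+p/2)}$ for $1\le j\le k$, and $\omega_0=1-\sum_{j\ge1}\omega_j>0$.

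The prior draws a level $j$ with probability $\omega_j$. If $j=0$, it returns a uniform element of $\mathcal F_0$. Otherwise it draws $(g,g',g'')$ uniformly from those triples in $\mathcal F_0\times\mathcal F_{j-1}\times\mathcal F_j$ with $\|g''-g'\|_\infty\le3\eta_j$, and returns

$$g+(g''-g')/\omega_j.$$

This function lies in $[0,1]^{\mathcal X}$ because $3\eta_j/\omega_j=3\tau2^{jp/2}\le1/3$.

Choose $Q_j\in\mathcal F_j$ within $\eta_j$ of $Q$. Let $\rho$ draw the level in the same way, and then use $Q_0$ or the triple $(Q_0,Q_{j-1},Q_j)$. Its mean telescopes to $f_\rho=Q_k$. By maximality of $k$,

$$\|f_\rho-Q\|\le\eta_k=O(\tau^{1+2/p})=O(n^{-1/p}).$$

Put $\Sigma=\sum_{j=0}^k2^{j(p/2-1)}$. Joint convexity of the KL divergence and the triangle inequality give

$$\mathrm{KL}(\rho\|\pi)\le\sum_{j=0}^k3A\omega_j\eta_j^{-p}\le3An\tau^2\Sigma,$$

$$\mathbb E_\rho\|f-Q\|^2\le2\tau^2+18\sum_{j=1}^k\frac{\eta_j^2}{\omega_j}\le18\tau^2\Sigma .$$

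The last three terms of Theorem 1 are thus $O(\tau^2\Sigma+n^{-1/p})$. We have $\Sigma=O(1)$ for $p<2$, $\Sigma=O(\log(2n))$ for $p=2$, and $\Sigma=O(\tau^{2/p-1})$ for $p>2$. These give the stated rates.

**Lower bound.** In the construction of Appendix B.2, take

$$M=\lceil e^n\rceil,\quad\beta=(\log(M+1))^{-1/p},\quad q=\alpha,\quad a_i(w)=\beta w_i,\quad b_i(w)=w_i .$$

Then $(2n)^{-1/p}\le\beta\le1$. Every value function is within $\beta/2$ of the null one in sup norm. One function therefore covers $\mathcal F$ when $\eta\ge\beta$, while $\log|\mathcal F|=\beta^{-p}\le\eta^{-p}$ when $\eta<\beta$. The entropy condition holds with $A=1$.

By Eq. (8), the separation is at least $\beta/12$. Since $\chi\le3\alpha/C<1$, we have $n\chi<\log(M+1)$, so Eq. (9) fails for $\delta=1/4$. Hence no estimator has error at most $\beta/25$ with probability at least $3/4$ on all these instances. ∎
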